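\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}

\title{How Hard Are Hitting Formulas?\\ Quasi-Polynomial Lower Bounds for\\ Resolution and Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CNF formula is hitting if no assignment falsifies two of its clauses. Peitl and Szeider proved that if irreducible unsatisfiable hitting formulas have polynomial resolution refutations, then all unsatisfiable hitting formulas do. Filmus et al.\ later gave the upper bound $2^{O(\log^3 m)}$ for formulas with $m$ clauses.

We show that the worst case is quasi-polynomial, with a power of $\log m$ that is bounded away from one. For every large $m$, some irreducible unsatisfiable hitting formula with at most $m$ clauses requires general resolution refutations of length $2^{(\log m)^{5/4-o(1)}}$. For cutting planes, even with semantic inferences and unbounded coefficients, we obtain $2^{(\log m)^{6/5-o(1)}}$. Both bounds follow from a polynomial gap between clause width and refutation width: there are hitting formulas of width $k$ that require resolution width $k^{5/4-o(1)}$.
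\end{abstract}

\section{Introduction}

In a hitting formula, any two clauses contain a complementary pair of literals. The assignments falsifying different clauses therefore form disjoint subcubes, and, as Iwama~\cite{Iwama} noticed, satisfiability can be decided by adding up their sizes. Resolution has no evident way to imitate this count.

Peitl and Szeider~\cite{PS} asked whether hitting formulas are hard for resolution. Their main theorem reduces the question, at the loss of a factor linear in the number $m$ of clauses, to the irreducible formulas of Kullmann and Zhao~\cite{KZ}. Infinite families of these are now known~\cite{ISP}. Filmus, Hirsch, Riazanov, Smal, and Vinyals~\cite{FHRSV} showed that tree-like refutations of length $2^{O(\log^3 m)}$ always exist, and that tree-like refutations can require length $2^{(\log m)^{2-\varepsilon}}$. They also showed that their hard examples are easy for general resolution. They left the general case open, and pointed out that a sufficient gap between clause width and refutation width would settle it. More recently, polynomial refutations have been found in $\mathrm{TC}^0$-Frege~\cite{US} and in Nullstellensatz with dual variables~\cite{BFS}.

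How far from polynomial, then, is resolution? We construct unsatisfiable hitting formulas of width at most $k$ whose refutations need width $\Omega(k^{5/4}/\log^{7/4}k)$ (Theorem~\ref{thm:width}). They yield irreducible hitting formulas with at most $m$ clauses and resolution complexity
\[
 2^{\Omega\left((\log m)^{5/4}/(\log\log m)^{7/4}\right)}
\]
(Theorem~\ref{thm:res}). So the hypothesis in the theorem of Peitl and Szeider fails by a quasi-polynomial margin, and the exponent $3$ in the upper bound cannot be lowered below $5/4$. The gap in width also lifts to cutting planes, where we get the exponent $6/5$ (Theorem~\ref{thm:cp}). One step of the construction is probabilistic, so these are existence results.

Here is the idea, with logarithmic factors ignored. At every inner node of a tree of height $q$, a tournament selects a child. A clause of our formula follows the selected path and records the contents of the leaf at its end. On its own, one selection takes $q^4$ bits to certify. However, each subtree comes with a small unsatisfiable family of constraints, and whoever knows a violated constraint of the selected subtree can certify the selection with only $q^3$ further bits. This produces a violated constraint one level higher, so $q^4$ bits suffice for the entire path. A refutation cannot exploit the saving. When it has read a small fraction of the leaf, an adversary reroutes the path, unless all $q$ selections have been fixed at the full price of $q^5$.

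Several ingredients come from query complexity. Our tournament is a variant of those of Pabbaraju~\cite{Pab} and of Ben-David and Kothari~\cite{BK}. Finding a winner by sampling and elimination follows the randomised algorithms of~\cite{BK} and of Ambainis, Iraids, and Kokainis~\cite{AIK}, and our tables are a form of cheat sheet~\cite{ABK}. What we add is a way to let a violated constraint replace the random seed of such an algorithm without any error, and to repeat this over many levels at additive cost.

\section{Preliminaries}

Logarithms are binary. Throughout, $q$ is a sufficiently large power of two, and
\[
 r=q\log^2q,\qquad b=qr,\qquad s=q^2b,\qquad t=s/128 .
\]
All constants in asymptotic notation are absolute.

\subsection{Formulas and Refutations}

A CNF formula is an \emph{unsatisfiable hitting formula} if every assignment falsifies exactly one of its clauses. The \emph{width} of a formula or refutation is the largest number of literals in one of its clauses. An unsatisfiable hitting formula of width $k$ has at most $2^k$ clauses, since each clause covers at least a $2^{-k}$ fraction of the assignments. We write $h(F)$ for the length of a shortest resolution refutation of $F$. Refutations may reuse clauses freely.

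A \emph{factor} of $F$ is a subset of $F$ equivalent to a single clause. The formula is \emph{irreducible} if it has no factor $H$ with $1<|H|<|F|$. For hitting formulas, the main theorem of Peitl and Szeider reads as follows.

\begin{theorem}[Peitl and Szeider~\cite{PS}]\label{thm:PS}
Let $\mu$ be non-decreasing. If $h(F)\le\mu(|F|)$ for every irreducible unsatisfiable hitting formula, then $h(F)\le(|F|-1)\mu(|F|)+1$ for every unsatisfiable hitting formula.
\end{theorem}

\subsection{Cubes and Constraints}

Until Section~\ref{sec:results} we work with variables over arbitrary finite domains. An \emph{atom} is a statement $y=a$, and a \emph{constraint} is a set of atoms, read as a disjunction. Any condition on a single variable, such as $y\ne a$, is a constraint. Families of constraints are indexed and may contain repetitions.

A \emph{cube} is the set of all assignments extending a given partial assignment. Its \emph{cost} is the sum of $\lceil\log|\mathrm{dom}(y)|\rceil$ over the variables $y$ that this partial assignment fixes. A non-empty intersection of two cubes is a cube, of cost at most the sum of their costs. We build partitions into cubes by repeatedly refining a cube, either by reading a variable or by intersecting it with the parts of a known partition. Empty intersections are dropped.

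\subsection{Switches}

A \emph{switch of size $n$} consists of $n$ variables, called \emph{pigeons}, with domain $\{0,\dots,n\}$. Its \emph{value} is the least number taken by no pigeon. We write $N(a)$ for the constraint `some pigeon equals $a$'. If the value is $a$, then $N(a)$ is violated. The converse holds when the switch is \emph{injective}, that is, when its pigeons are pairwise different.

Let $Y$ be a set of variables that must not be changed. A value of an injective switch is \emph{attainable} if no pigeon in $Y$ takes it. We can give the switch any attainable value, and keep it injective, by moving at most one pigeon outside $Y$. Each pigeon in $Y$ makes only one value unattainable.

Often a switch of size $n$ \emph{selects} one of $n+1$ disjoint sets of further variables, and we identify these sets with its values. If the switch is injective, and it and the sets together contain at most $n$ variables of $Y$, then some attainable set is disjoint from $Y$.

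\section{Ladders}

The tournament at a node has $q$ \emph{rows}, indexed by $\mathbb Z_q$. For each $g'\ne g$, row $g$ contains a \emph{ladder} $(g,g')$ of $q+1$ \emph{cells}, ordered from bottom to top. Thus a row has fewer than $q^2$ cells. The \emph{colour} of the ladder is $g'-g \bmod q$, so every row has one ladder of each colour $1,\dots,q-1$.

Each cell is either \emph{open} or \emph{closed}. The \emph{depth} $d(g,g')$ is the number of cells below the lowest open cell of the ladder $(g,g')$, or $q+1$ if all its cells are closed.

\begin{definition}
Row $g$ \emph{wins} if $\sum_{g'\ne g}d(g,g')\le q$ and $d(g,g')<d(g',g)$ for all $g'\ne g$. Otherwise it \emph{loses}.
\end{definition}

At most one row wins.

\begin{lemma}\label{lem:ladder}
\begin{enumerate}[(i)]
\item By reading at most $2q$ cells of row $g$, one either finds that $g$ loses, or learns its depths and obtains a set of at most $2q$ cells of other rows such that $g$ wins if and only if they are all closed.
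\item If $g$ loses, one can find, by reading at most $4q$ cells, at most $q+1$ closed cells and at most one open cell whose states imply that $g$ loses.
\item One can decide whether some row wins by reading $O(q^2)$ cells, of which $O(q)$ are open.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Read each ladder of $g$ upwards until an open cell appears. If $q+1$ closed cells are seen in total, stop, since $g$ loses. Otherwise the depths sum to at most $q$, and the required set consists of the lowest $d(g,g')+1$ cells of each ladder $(g',g)$.

(ii) Run (i). If it stops early, take the $q+1$ closed cells. Otherwise read the resulting set, and take an open cell in it, say in $(g',g)$, together with the lowest $d(g,g')$ cells of $(g,g')$.

(iii) Initially all rows are candidates. While two candidates $g,g'$ remain, read the ladders $(g,g')$ and $(g',g)$ upwards in parallel until a candidate is eliminated. An open cell eliminates the opposite row, and a row is also eliminated once it has shown $q+1$ closed cells over all its comparisons. Neither rule eliminates a winner. Each row shows at most $q+1$ closed cells, and each of the fewer than $q$ comparisons shows at most two open cells. Test the last candidate, if there is one, using (i).
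\end{proof}

\section{Cells}

We now define the state of a cell in terms of variables. In this section, $V$ is a set of variables with at most $2^{r/2}$ atoms, and $\K$ is a family of at most $2^{r/2}$ constraints on $V$ such that every assignment violates one of them. A cell \emph{over} $(V,\K)$ has its own variables, disjoint from $V$, but its state also depends on $V$.

First we turn the constraints into seeds. A \emph{level} is a number $j\in\{0,\dots,\log q\}$.

\begin{lemma}\label{lem:sample}
For every level $j$ there are non-empty sets $S_j(C)\subseteq\{1,\dots,2^jr\}$ of size at most $r$, one for each $C\in\K$, such that every $H\subseteq\{1,\dots,2^jr\}$ with $|H|\le2^{j-1}r$ contains $S_j(C)$ for at most $2^{j+2}$ constraints $C$.
\end{lemma}

\begin{proof}
Form each $S_j(C)$ from $r$ independent uniform draws. It lies in a given $H$ with probability at most $2^{-r}$. Put $n=2^{j+2}$. The probability that some $H$ contains $n$ of the sets is at most $2^{2^jr}\,2^{nr/2}\,2^{-nr}=2^{-2^jr}<1$.
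\end{proof}

A cell consists of a switch of size $b$ and the $b+1$ \emph{pools} among which it selects. The variables of a pool are divided among $q$ \emph{groups}. Group $\gamma$ owns the following.
\begin{itemize}
\item For every other group $\gamma'$ and every level $j$, a block $B(\gamma,\gamma',j)$ of $2^jr$ Boolean variables, called \emph{marks}. We say that $C$ \emph{samples} the marks of this block at the positions in $S_j(C)$.
\item A switch of size $b$ and the $b+1$ \emph{tables} among which it selects.
\end{itemize}
A table consists of $8q$ \emph{slots} and a \emph{plan}. A slot is a variable whose value is either an atom of $V$ or `empty'. The plan is a single variable $p$, whose values are the functions from the other groups to levels with $\sum_{\gamma'}2^{p(\gamma')}\le2q$.

The \emph{checks} of a table of $\gamma$ are the following constraints.
\begin{enumerate}[(a)]
\item For each slot $\sigma$ and each atom $\alpha$ of $V$: $(\sigma\ne\alpha)\vee\alpha$.
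\item For each $\gamma'\neq\gamma$, level $j$, and mark $y\in B(\gamma',\gamma,j)$: $(p(\gamma')<j)\vee(y=0)$.
\item For each $\gamma'\ne\gamma$, level $j$, and $C\in\K$: either $p(\gamma')\ne j$, or some mark of $B(\gamma,\gamma',j)$ sampled by $C$ is $1$, or some slot contains an atom of $C$.
\end{enumerate}

\begin{definition}
A group \emph{vetoes} if all checks of its selected table are satisfied. A cell is \emph{closed} if some group of its selected pool vetoes, and \emph{open} otherwise.
\end{definition}

To \emph{inspect} $\gamma$ is to read its switch, its selected table, the variables named in the slots of that table, and, for all $\gamma'\ne\gamma$, the blocks $B(\gamma,\gamma',p(\gamma'))$ and $B(\gamma',\gamma,j)$ with $j\le p(\gamma')$. This determines the truth value of every check of the selected table. The blocks contain at most $6qr$ marks, and the plan, each slot, and each named variable cost at most $r$. So an inspection costs $O(b\log q)$.

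A pool is \emph{blank} if all its marks are $0$.

\begin{lemma}\label{lem:veto}
Suppose that $C\in\K$ is violated and that $\gamma$ vetoes with plan $p$. Then, for every $\gamma'\ne\gamma$, the constraint $C$ samples a $1$ in $B(\gamma,\gamma',p(\gamma'))$, and the blocks $B(\gamma',\gamma,j)$ with $j\le p(\gamma')$ contain only zeros. Consequently, under any assignment, at most one group of a pool vetoes, and none does if the pool is blank.
\end{lemma}

\begin{proof}
By (a), the atoms in the slots are true, so none belongs to $C$. The two claims now follow from (c) and (b). They cannot hold for two different groups, nor in a blank pool, and some $C\in\K$ is always violated.
\end{proof}

The next lemma contains the saving on which the construction rests.

\begin{lemma}\label{lem:cell}
\begin{enumerate}[(i)]
\item The assignments under which a cell is closed can be partitioned into cubes of cost $O(b\log q)$, each of which fixes the switch of the cell and sets a mark of the selected pool to $1$. Those under which it is open can be partitioned into cubes of cost $O(qb\log q)$.
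\item For each $C\in\K$ there is a decision tree of cost $O(b\log q)$ that gives the correct state of the cell on all assignments violating $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each group $\gamma$, read the switch of the cell, inspect $\gamma$ in the selected pool, and keep the cubes on which it vetoes. By Lemma~\ref{lem:veto}, cubes for different groups are disjoint, and each sets a mark to $1$. For the open assignments, inspect all $q$ groups.

(ii) Read the switch of the cell. In the selected pool, let $e(\gamma,\gamma')$ be the least $j$ such that $C$ samples a $1$ in $B(\gamma,\gamma',j)$, or $\infty$ if there is none. Say that $\gamma$ \emph{beats} $\gamma'$ if $e(\gamma,\gamma')<e(\gamma',\gamma)$. This relation is asymmetric, and testing it costs at most $2r(\log q+1)$. Go through the groups, replacing the current candidate whenever the next group beats it. By Lemma~\ref{lem:veto}, a vetoing group beats all others, so it ends up as the candidate. Finally, inspect the candidate.
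\end{proof}

Without a violated constraint, it takes many variables to keep a cell open.

\begin{lemma}\label{lem:close}
Let $Y$ contain at most $qb/4$ variables of a blank pool whose switches are injective. There is a subfamily $\B\subseteq\K$ of size at most $8q$, depending only on $Y$ and empty if $Y=\emptyset$, with the following property. If all constraints in $\B$ are satisfied, then one can change variables of the pool outside $Y$ so that the switches stay injective, and some group vetoes and owns all marks equal to $1$.
\end{lemma}

\begin{proof}
Choose a group $\gamma$ that owns at most $b/4$ variables of $Y$. Let $m_{\gamma'}$ be the number of them in the blocks $B(\gamma,\gamma',\cdot)$, and let $p(\gamma')$ be the least $j\ge0$ with $2^{j-1}r\ge m_{\gamma'}$. Then $2^{p(\gamma')}\le\max\{1,4m_{\gamma'}/r\}\le q$ and $\sum_{\gamma'}2^{p(\gamma')}\le q+b/r=2q$, so $p$ is a plan.

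Let $\B$ consist of those $C$ that, for some $\gamma'$, sample only marks from $Y$ in $B(\gamma,\gamma',p(\gamma'))$. By Lemma~\ref{lem:sample}, $|\B|\le\sum_{\gamma'}2^{p(\gamma')+2}\le8q$.

Select a table of $\gamma$ disjoint from $Y$. Write into it the plan $p$ and one true atom of each $C\in\B$, leaving the other slots empty. Set all marks outside $Y$ in the blocks $B(\gamma,\gamma',p(\gamma'))$ to $1$. The checks (a) and (c) hold by construction, and the checks (b) hold because the marks of the other groups are still $0$.
\end{proof}

\section{Building the Partition}

Take the complete $q$-ary tree of height $q$, and denote the children of a node $u$ by $u_g$, $g\in\mathbb Z_q$. Every node has its own variables, and $V(u)$ is the set of all variables in the subtree of $u$. From the leaves upwards, we define these variables and a family $\K(u)$ of constraints on $V(u)$. Each constraint has a colour in $\{1,\dots,q-1\}$.

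A leaf has one switch of size $s$. Its constraints are $N(v)$ for $0\le v\le s$. Both $v$ and $N(v)$ have colour $1+(v\bmod(q-1))$.

An inner node $u$ has a tournament in which the cells of row $g$ are cells over $(V(u_g),\K(u_g))$. It also has a \emph{hint}, which is a switch of size $s$. The family $\K(u)$ has three kinds of members.

\begin{description}
\item[Path constraints.] For each row $g$, each $C\in\K(u_g)$, each cell in the ladder of row $g$ that has the colour of $C$, and each pool $\pi$ of this cell:
\[ C\vee N(\pi)\vee(\text{some mark of $\pi$ sampled by $C$ is $1$}). \]
\item[Error constraints.] For each pool $\pi$ of a cell of $u$, each group $\gamma$ of $\pi$, each mark $y$ and table $\tau$ of $\gamma$, and each check $D$ of $\tau$:
\[ N(\pi)\vee N(\tau)\vee(y=0)\vee D. \]
\item[Stop constraints.] Let $z$ be a value of the hint. Let $I$ and $A$ be disjoint sets of cells of $u$, with $|I|\le q+1$ and $|A|\le1$, such that row $z\bmod q$ loses whenever the cells in $I$ are closed and those in $A$ are open. For each choice of a pool $\pi_c$ of every $c\in I\cup A$, and of a mark $y_c$ of $\pi_c$ for every $c\in I$:
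\[ N(z)\vee\bigvee_{c\in I\cup A}N(\pi_c)\vee\bigvee_{c\in I}(y_c=0)\vee\bigvee_{c\in A}(\text{some mark of $\pi_c$ is $1$}). \]
\end{description}
A path constraint inherits the colour of $C$. The other constraints have colour $1$.

We must verify that $(V(u),\K(u))$ meets the assumptions of the previous section. Let $L_i$ be the number of atoms of $V(u)$ plus $|\K(u)|$, for $u$ of height $i$. Then $L_0=q^{O(1)}$. An inner node has $q^{O(1)}$ variables of its own, each with at most $L_{i-1}+q^{O(q)}$ values. It has at most $q^{O(1)}L_{i-1}$ path and error constraints, and $q^{O(q)}$ stop constraints. Hence $L_i\le q^{O(1)}L_{i-1}+q^{O(q)}$, which gives
\[ L_i\le q^{O(q)}\le2^{r/2}\qquad(i\le q). \]
That every assignment violates a member of $\K(u)$ is part of the following induction.

\begin{lemma}\label{lem:partition}
For each node $u$ of height $i$, there is a partition $P(u)$ of the assignments to $V(u)$ into cubes of cost $O((q+i)qb\log q)$ such that:
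\begin{enumerate}[(i)]
\item for each cube, some member of $\K(u)$ is violated throughout the cube;
\item if row $g$ wins at $u$ under an assignment $x$, then the cube containing $x$ refines the cube of $P(u_g)$ containing $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a leaf, read the switch, at cost $O(q^2b\log q)$. If its value is $v$, then $N(v)$ is violated. At an inner node we partition $q+1$ disjoint sets of assignments separately.

\medskip\noindent\textbf{Row $g$ wins.}
Start from any cube of $P(u_g)$, and let $C\in\K(u_g)$ be violated throughout it. Run the procedure of Lemma~\ref{lem:ladder}(i), evaluating the cells of row $g$ by the decision trees of Lemma~\ref{lem:cell}(ii) for $C$. Discard the branches on which $g$ is found to lose. On the others, at most $2q$ cells of other rows have to be closed, and we intersect with their closed cubes from Lemma~\ref{lem:cell}(i). Done for all cubes of $P(u_g)$, this partitions the assignments under which $g$ wins.

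On each resulting cube we know the lowest open cell of the ladder of row $g$ that has the colour of $C$. Read the switch of this cell, and all marks that $C$ samples in its selected pool. There are at most $q^2r(\log q+1)$ of them. If all are $0$, a path constraint is violated. Otherwise, inspect the owner of the first mark found to be $1$. The cell is open, so a check fails, and an error constraint is violated. In total we have added $O(qb\log q)$ to the cost of the initial cube.

\medskip\noindent\textbf{No row wins.}
Run the procedure of Lemma~\ref{lem:ladder}(iii), evaluating the cells by the partitions of Lemma~\ref{lem:cell}(i), and keep the cubes on which no row wins. Read the hint, and let $z$ be its value. Apply Lemma~\ref{lem:ladder}(ii) to row $z\bmod q$, evaluating cells in the same way. This gives a set $I$ of closed cells and a set $A$ of at most one open cell.

For each $c\in I$, the cube already fixes the selected pool and sets one of its marks to $1$. If $A$ contains a cell, read its switch and all marks of its selected pool, of which there are at most $2q^2b$. If these marks are all $0$, or if $A$ is empty, a stop constraint is violated. Otherwise we inspect the owner of a mark equal to $1$ and obtain a violated error constraint as before.

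We have evaluated $O(q^2)$ closed and $O(q)$ open cells, so the total cost is $O(q^2b\log q)$. No cube of a child is used in this case.
\end{proof}

\section{Rerouting the Path}

The lower bound is an adversary argument in the style of~\cite{Pud,AD}. The adversary only uses assignments of the following kind.

\begin{definition}
An assignment to the variables of a subtree is \emph{clean} if the following conditions hold throughout the subtree.
\begin{enumerate}[(C1)]
\item All switches are injective. The selected pool of each cell is either blank, or has a group that vetoes and owns all its marks equal to $1$.
\item At each inner node some row wins, and the value of the hint is congruent to this row modulo $q$. We write $\lambda(u)$ for the leaf reached from $u$ by following winning rows.
\item If row $g$ loses at $u$, then the ladder of row $g$ whose colour is that of the value of $\lambda(u_g)$ has no open cell.
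\end{enumerate}
For a clean assignment to the whole tree, $\lambda(\mathrm{root})$ is the \emph{active leaf}.
\end{definition}

By (C1) and Lemma~\ref{lem:veto}, a cell is open under a clean assignment exactly when its selected pool is blank.

Clean assignments exist. Make all switches injective with value $0$ and all pools blank. Then use Lemma~\ref{lem:close} with $Y=\emptyset$ to close all cells except, at each node, the bottom cells of the ladders of row $0$.

\begin{lemma}\label{lem:clean}
Suppose that a clean assignment to $V(u)$ violates a constraint of $\K(u)$, and let $v$ be the value of $\lambda(u)$. Then the constraint has the colour of $v$ and contains the constraint $N(v)$ of the leaf $\lambda(u)$.
\end{lemma}

\begin{proof}
We use induction on the height. At a leaf the claim follows from injectivity. Let $u$ be an inner node.

If an error constraint were violated, then its pool and table would be selected, by injectivity, and its mark would be $1$. By (C1) the owner of the mark would veto, so the check $D$ would hold, a contradiction. If a stop constraint were violated, then $z$ would be the value of the hint, the cells in $I$ would be closed, and those in $A$ would be open. Row $z\bmod q$ would lose, contrary to (C2).

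So the violated constraint is a path constraint, built from some violated $C\in\K(u_g)$. Its pool is selected, and $C$ samples no $1$ there, so its cell is open by Lemma~\ref{lem:veto}. By induction, $C$ has the colour of the value of $\lambda(u_g)$, and this is the colour of the ladder containing the cell. By (C3), row $g$ wins. Hence $\lambda(u)=\lambda(u_g)$, and the path constraint inherits both properties from $C$.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $x$ be a clean assignment to the whole tree. Let $M$ be a set of at most $qt$ variables, of which at most $t+1$ belong to the active leaf. Then there is a clean assignment that agrees with $x$ on $M$ and whose active leaf contains at most $t$ variables of $M$.
\end{lemma}

\begin{proof}
The path to the active leaf has $q$ inner nodes. So it has a node $u$, with winning row $g_0$, such that $V(u)\setminus V(u_{g_0})$ contains at most $t$ variables of $M$. We will make another row win at $u$.

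Every closed cell in the tree has a unique vetoing group in its selected pool. Let $Y$ consist of $M$ and of all variables named, under $x$, in the slots of the selected tables of these groups. We change only variables outside $Y$. The checks of a table depend on variables outside its cell only through the atoms in its slots. Therefore:
\begin{quote}
$(*)$\quad A cell whose own variables have their values from $x$ keeps its state and still satisfies (C1).
\end{quote}

The own variables of a node can be named only by cells in the at most $q$ rows through which the path from the root to that node passes. Thus $Y\setminus M$ contains at most $q\cdot q^2\cdot8q\le t-1$ of them. It follows that $Y$ contains at most $2t$ own variables of $u$, and at most $2t$ variables of each leaf $\lambda(u_g)$, including the active leaf $\lambda(u_{g_0})$.

Call a cell of $u$ \emph{heavy} if it contains more than $qb/4$ variables of $Y$. There are at most $8t/(qb)=q/16$ heavy cells. For each open cell of $u$ that is not heavy, apply Lemma~\ref{lem:close} to its selected pool. Let $\B_g\subseteq\K(u_g)$ be the union of the resulting families over the cells of row $g$. Then $|\B_g|\le8q^3$.

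\medskip\noindent\textbf{Step 1: adjusting the leaves.}
For each row $g$, we give the leaf $\lambda(u_g)$ an attainable value $v$ such that all constraints in $\B_g$ are satisfied and the ladder of row $g$ with the colour of $v$ has no heavy cell.

To see that such a value exists, note first that every attainable value leaves the subtree of $u_g$ clean. Indeed, no cell changes its state by $(*)$. The leaf does not occur in condition (C3) within this subtree, because it is reached from $u_g$ through winning rows only. By Lemma~\ref{lem:clean}, a constraint in $\B_g$ that is violated for the value $v$ contains $N(v)$, and so it is satisfied for every other attainable value. Hence $\B_g$ excludes at most $8q^3$ values. Heavy cells exclude at most $(q/16)\lceil(s+1)/(q-1)\rceil\le s/8$ values, and at most $2t=s/64$ values are unattainable. Some of the $s+1$ values remain.

\medskip\noindent\textbf{Step 2: closing cells.}
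Using Lemma~\ref{lem:close}, close every open cell of $u$ that is not heavy. We make no further changes below $u$, so the new vetoes remain valid. Now only heavy cells of $u$ can be open.

\medskip\noindent\textbf{Step 3: choosing a new winner.}
Exclude the following rows $g$:
\begin{itemize}
\item the row $g_0$;
\item rows for which some ladder $(g',g)$ has a heavy cell, at most $q/16$ in number;
\item rows whose cells together contain more than $qb$ variables of $Y$, at most $2t/(qb)=q/64$ in number;
\item rows to which no attainable value of the hint is congruent, at most $q/64$ in number, since each residue class has at least $qb$ values.
\end{itemize}
Let $g_1$ be a remaining row. Fewer than $q$ of its cells contain more than $b$ variables of $Y$. In each of its ladders, take the lowest cell with at most $b$ variables of $Y$, select a pool disjoint from $Y$, and make this pool blank. These cells are now open, so the depths of $g_1$ sum to at most $q$. Every ladder $(g',g_1)$ has depth $q+1$. Thus $g_1$ wins. Give the hint an attainable value congruent to $g_1$.

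\medskip
Conditions (C1) and (C2) hold by $(*)$ and by construction. Condition (C3) holds below $u$ by Step~1, and at $u$ by Steps~1 and~2. At nodes outside the subtree of $u$ it is unaffected, since $u$ lies below no losing row. The new active leaf is $\lambda(u_{g_1})$. Its variables lie in $V(u)\setminus V(u_{g_0})$, so at most $t$ of them are in $M$.
\end{proof}

\section{Results}\label{sec:results}

We now pass to Boolean formulas. Encode each variable $y$ by $\lceil\log|\mathrm{dom}(y)|\rceil$ bits, using any surjection from bit strings onto $\mathrm{dom}(y)$. For each cube of $P(\mathrm{root})$, and each way of encoding the values it fixes, take the clause that forbids exactly this setting of bits. Let $F_q$ be the resulting formula.

\begin{theorem}\label{thm:width}
For all sufficiently large powers of two $q$, the formula $F_q$ is an unsatisfiable hitting formula of width $O(q^4\log^3q)$, and every resolution refutation of $F_q$ has width at least $q^5\log^2q/128$.
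\end{theorem}

\begin{proof}
Every Boolean assignment decodes to a member of exactly one cube, and hence falsifies exactly one clause. By Lemma~\ref{lem:partition}, the width is $O(q^2b\log q)=O(q^4\log^3q)$.

Suppose that a refutation has width less than $qt=q^5\log^2q/128$. For a clause $E$, let $M(E)$ be the set of variables that have a bit in $E$. Call $E$ \emph{good} if it is falsified by an encoding of a clean assignment whose active leaf contains at most $t$ variables of $M(E)$. The empty clause is good, because clean assignments exist.

Let $E$ be a good resolvent. The witnessing assignment falsifies one of its premises, say $E'$, and $M(E')$ has at most one variable outside $M(E)$. Apply Lemma~\ref{lem:escape} with $M=M(E')$, and encode the new assignment using the old bits for the variables in $M$. This shows that $E'$ is good.

It follows that some clause of $F_q$ is good. But by Lemma~\ref{lem:partition}(ii), the cube containing a clean assignment fixes all $s>t$ pigeons of its active leaf. This is a contradiction.
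\end{proof}

Width is converted into length by the substitution argument of Alekhnovich and Razborov (see~\cite{BS}).

\begin{theorem}\label{thm:res}
For every sufficiently large $m$, there is an irreducible unsatisfiable hitting formula $F$ with at most $m$ clauses and
\[ h(F)\ge2^{\Omega\left((\log m)^{5/4}/(\log\log m)^{7/4}\right)}. \]
\end{theorem}

\begin{proof}
Let $k$ be the width of $F_q$, and put $w=qt$. Replace each variable of $F_q$ by the exclusive or of a pair of new variables. Expand each clause into one clause for every falsifying assignment to its pairs. The result $F_q^\oplus$ is an unsatisfiable hitting formula of width $2k$, so it has at most $2^{2k}$ clauses.

Independently for each pair, choose one of its two variables at random and give it a random value. A clause that mentions at least $w$ pairs remains unsatisfied with probability at most $(3/4)^w$. If a refutation of $F_q^\oplus$ had fewer than $(4/3)^w$ clauses, some such restriction would satisfy all its clauses that mention at least $w$ pairs. The restricted formula is $F_q$ up to renaming and negating variables, and we would obtain a refutation of it of width less than $w$. By Theorem~\ref{thm:width}, therefore, $h(F_q^\oplus)\ge(4/3)^w$.

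Given $m$, choose a power of two $q=\Theta((\log m)^{1/4}/(\log\log m)^{3/4})$ with $2^{2k}\le m$. Then $w=\Theta((\log m)^{5/4}/(\log\log m)^{7/4})$. By Theorem~\ref{thm:PS}, some irreducible unsatisfiable hitting formula with at most $m$ clauses has resolution complexity at least $((4/3)^w-1)/m$.
\end{proof}

A \emph{semantic cutting planes} refutation is a sequence of linear inequalities with arbitrary coefficients. Each must be implied, over $\{0,1\}$, by a clause of the formula or by at most two earlier inequalities, and the last must be unsatisfiable. Its length is the number of inequalities.

Let $F$ have $n$ variables, and let $\ell$ be a power of two. Form $F\circ\mathrm{Ind}_\ell$ by replacing each variable with an array of $\ell$ bits and a pointer of $\log\ell$ bits, the value of the variable being the entry pointed to. Each clause is expanded into one clause for every setting of its pointers. If $F$ is an unsatisfiable hitting formula, then so is $F\circ\mathrm{Ind}_\ell$.

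We use the lifting theorem for triangle-dags of Garg, G\"o\"os, Kamath, and Sokolov~\cite{GGKS} in the following form. There is an integer constant $\Delta$ such that, if $n$ is a power of two and $F$ requires resolution width $w$, then every semantic cutting planes refutation of $F\circ\mathrm{Ind}_{n^\Delta}$ has length $n^{\Omega(w)}$. (Their theorem bounds the size of triangle-dags that find a falsified clause of $F$ when one party holds the pointers and the other the arrays. A refutation is such a dag.)

\begin{theorem}\label{thm:cp}
For every sufficiently large $m$, there is an irreducible unsatisfiable hitting formula with at most $m$ clauses whose semantic cutting planes refutations have length
\[ 2^{\Omega\left((\log m)^{6/5}/(\log\log m)^{2}\right)}. \]
\end{theorem}

\begin{proof}
The formula $F_q$ has at most $2^{r/2}$ Boolean variables, so we may regard it as a formula on $n=2^r$ variables. If $k$ is its width, then $F_q\circ\mathrm{Ind}_{n^\Delta}$ has at most $(2n^\Delta)^k=2^{O(q^5\log^5q)}$ clauses. It requires length $n^{\Omega(qt)}=2^{\Omega(q^6\log^4q)}$. A suitable $q=\Theta((\log m)^{1/5}/\log\log m)$ gives the claim, except for irreducibility.

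For irreducibility we adapt the decomposition of~\cite{PS}. Let $G$ be an unsatisfiable hitting formula with a factor $H$ equivalent to a clause $E$, where $1<|H|<|G|$. Then
\[ G_1=\{E'\setminus E\mid E'\in H\}\quad\text{and}\quad G_2=(G\setminus H)\cup\{E\} \]
are smaller unsatisfiable hitting formulas~\cite{KZ,PS}, and $(|G_1|-1)+(|G_2|-1)=|G|-1$. Take a refutation of $G_1$, and add a large multiple of the sum of the literals of $E$ to the greater side of each inequality. Over $\{0,1\}$, this replaces each line by its disjunction with $E$, so we get a derivation of $E$ from $H$. Following it by a refutation of $G_2$ refutes $G$, and the lengths add. Repeating the decomposition ends with fewer than $m$ irreducible formulas. One of them requires at least a $1/m$ fraction of the original length.
\end{proof}

\section{Conclusion}

The largest resolution complexity of an unsatisfiable hitting formula with at most $m$ clauses, irreducible or not, lies between $2^{(\log m)^{5/4-o(1)}}$ and $2^{O(\log^3m)}$. We have not determined the correct exponent. Our construction loses a factor of about $q$ because the number of constraints is exponential in the height of the tree, which forces the samples to be large. A version with polynomially many constraints would be a natural next step.

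It would also be interesting to know whether bounded-depth Frege systems without threshold gates refute hitting formulas in polynomial size. Our adversary relies on every proof line being a clause, and gives no information about those systems.

\end{document}
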